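\documentclass[11pt, a4paper]{amsart}

\usepackage{amssymb, amsmath, amsthm, enumerate, fullpage, times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ItInfEx}{[\mathbf{ItInfEx}]}
\newcommand{\Fin}{\mathbf{Fin}}
\newcommand{\CalB}{\mathcal{B}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\CalT}{\mathcal{T}}
\newcommand{\cnt}{\mathrm{content}}
\newcommand{\pts}{\mathrm{pts}}
\newcommand{\Ig}{\mathrm{Ig}}
\newcommand{\concat}{{}^\smallfrown}
\newcommand{\inseg}{\sqsubseteq}
\newcommand{\rs}{{\restriction}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Tell-Tales for Iterative Learners]{Characterizing Iterative Learning from Informant: \\ Tell-Tales, Neural Networks and Kernels}
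\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An iterative learner computes each hypothesis from the previous one and a single new datum. With full memory every indexable family can be learned in the limit from informant, but iterative learners fail on very simple families.

We determine exactly when they succeed. An indexable family is iteratively learnable from informant if and only if it has a decidable system of finite tell-tales, in a sense that extends Angluin's condition to forgotten data. Without decidability, the same condition characterizes the countable classes with a possibly non-computable iterative learner.

We then apply the characterization to geometric classes. On $\Z^d$, $d\geq 2$, threshold networks are iteratively learnable exactly when their first layer has at most $d$ units, and ReLU networks exactly when it has fewer than $d$. Learnability is decidable for Presburger-definable families. For half-spaces under a computable feature map into $\Z^4$, the existence of a possibly non-computable iterative learner is $\Sigma^1_1$-complete.
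\end{abstract}

\maketitle

\section{Introduction}

We study the problem of identifying a formal language $L$ from a stream of labeled examples. The natural numbers arrive in an order that the learner does not control, each with a label telling whether it belongs to $L$. Such a stream is called an \emph{informant}. After each datum the learner names a hypothesis. According to Gold \cite{Gol67}, it succeeds if its hypotheses converge to a description of $L$. For example, suppose that $L$ is known to be either finite or all of $\N$. The learner can conjecture $\N$ until it sees a negative label, and from then on the set of all positive examples so far. Gold showed that every \emph{indexable family}, that is, every uniformly decidable class of languages, can be learned from informant.

These learners consult the whole history of the data. An \emph{iterative} learner \cite{Wie76,LZ96} sees only its last hypothesis and the current datum. It may write data into its hypothesis, but in order to converge it has to stop doing so. In the example, it must at some time stop recording positive data, since the target may be $\N$. If a negative label appears later, it cannot recover what it has missed. Indeed, this class has no iterative learner \cite{OSW86}. On the other hand, Khazraei, K\"otzing and Seidel \cite{KKS20} gave an iterative learner for the half-spaces of the integer grid. This leads to the question of which classes can be learned iteratively from informant.

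For learning from positive data with full memory, the corresponding question was answered by Angluin \cite{Ang80}. An indexable family is learnable in that setting if and only if one can uniformly enumerate finite \emph{tell-tales} $T_i\subseteq L_i$ such that no member $L$ of the family satisfies $T_i\subseteq L\subsetneq L_i$. Characterizations of this kind were later found for other criteria, such as the monotonic ones \cite{LZ92}. Research on iterative learning has mostly compared variants of the model \cite{LZ96,JLZ07,CM08,JKMS16}. For informants, Lange and Grieser \cite{LG02} showed that one freely exchangeable stored example, or queries about past data, restore the full learning power on indexable families. Jain, Lange and Zilles \cite{JLZ07} studied consistency and conservativeness, and \cite{KKS20} contains normal forms and further separations. Recently, Kleinberg, Mehrotra, Saberi and Velegkas \cite{KMSV26} considered approximate iterative identification of finite classes from positive data. We are not aware of an earlier characterization of iterative learning from informant.

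In Sections~\ref{sec:telltales} and~\ref{sec:learner} we prove such a characterization (Theorem~\ref{thm:main}). A learner that has tried several hypotheses may have forgotten data consistent with any of them. Accordingly, Angluin's condition has to hold along finite \emph{chains} of hypotheses. The main difficulty is to show that this suffices. The condition says nothing about convergence, and each wrong attempt of the learner can destroy the data needed to recognize the right hypothesis. The theorem also shows where the difficulty of iterative learning comes from. Every indexable family is iteratively learnable when the numbers arrive in increasing order, but permuting finitely many of them is already as hard as allowing all informants.

In Section~\ref{sec:networks} we determine how far the learnability of half-spaces extends to the usual models of machine learning. On $\Z^d$ with $d\geq2$, intersections of $k$ half-spaces and threshold networks with $k$ units in the first layer are iteratively learnable if and only if $k\leq d$. For ReLU networks the exact bound is $k\leq d-1$, and polynomial threshold functions fail from degree two on.

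In Section~\ref{sec:presburger} we show that iterative learnability is decidable for families definable in Presburger arithmetic, because there only chains of bounded length matter. Section~\ref{sec:kernels} treats half-spaces composed with a computable feature map, one of the motivations given in \cite{KKS20}. Already for features in $\Z^4$, the existence of a possibly non-computable iterative learner is $\Sigma^1_1$-complete, and there may be such a learner but no hyperarithmetical one. Thus, for non-computable learners, the logical complexity of our condition cannot be lowered.

Section~\ref{sec:prelim} fixes the notation.

\section{Iterative Learners and Informants}\label{sec:prelim}

We identify $t\in\N\cup\{\infty\}$ with $\{x\in\N\mid x<t\}$. Two sets are \emph{finite variants}, written $L=^*L'$, if their symmetric difference $L\triangle L'$ is finite. A \emph{datum} is a pair $(x,b)\in\N\times\{0,1\}$, with \emph{point} $x$ and \emph{label} $b$. For a set $S$ of data, $\pts(S)$ is the set of their points, and $S\rs A$ consists of the data in $S$ whose point lies in $A$. For $L\subseteq\N$ with characteristic function $f_L$ we put
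\[ G(L)=\{(x,f_L(x))\mid x\in\N\}. \]
For a sequence $\sigma$ of data, $\cnt(\sigma)$ is the set of its entries and $\pts(\sigma)$ is the set of their points. We write $\sigma[t]$ for the initial segment of length $t$, $\sigma^-$ for $\sigma$ without its last entry, $\inseg$ for the initial segment relation and $\concat$ for concatenation.

An \emph{informant} for $L$ is an infinite sequence $I$ with $\cnt(I)=G(L)$. It is \emph{almost canonical} if it has no repetitions and $I(t)=(t,f_L(t))$ for all but finitely many $t$.

A \emph{concept class} $\CalL=\{L_i\mid i\in\N\}$ comes with an enumeration, possibly with repetitions, and we abbreviate $G_i=G(L_i)$. It is an \emph{indexable family} if $x\in L_i$ is decidable from $i$ and $x$. Other domains, such as $\Z^d$, are identified with $\N$ by a computable bijection. Learnability from informant does not depend on the choice of the bijection.

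A \emph{hypothesis space} is any assignment of subsets of $\N$ to natural numbers. An \emph{iterative learner} $M$ consists of an initial hypothesis $M(\varnothing)$ and a partial computable function $h_M$, and we set $M(\sigma\concat\xi)=h_M(M(\sigma),\xi)$. If $h_M$ is not required to be computable, we call $M$ an \emph{unrestricted} iterative learner. The learner is \emph{successful} on an informant $I$ for $L$ if all $M(I[t])$ are defined and almost all of them equal one hypothesis for $L$. It \emph{learns} $\CalL$ if it is successful on all informants for all members of $\CalL$. By $\ItInfEx$ we denote the collection of classes learned by an iterative learner with respect to some hypothesis space.

We say that $M$ \emph{ignores} $\xi$ at $\sigma$ if $M(\sigma\concat\xi)$ is defined and equals $M(\sigma)$. Inserting or deleting a datum at a place where it is ignored does not affect the later hypotheses. Following \cite{CM08,KKS20}, a total learner is \emph{canny} if no datum causes two mind changes on the same sequence.

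\section{Tell-Tales for Iterative Learners}\label{sec:telltales}

Imagine a learner that has stored a finite set $S$ of data. It also knows a set $P\supseteq S$ containing all data that it may have seen. It now wants to try the hypothesis $L_i$ and to forget data of $L_i$ from some point $n$ on. Before doing so, it can wait for the data of $L_i$ below $n$ that lie outside $P$, as these are still to come if $L_i$ is the target. It can also ask for finitely many data above $n$, hoping that $n$ exceeds everything it has forgotten. These data form the tell-tale. The attempt may break off at a point $t$, for instance because a datum of the tell-tale turns out to be missing. The following definition describes a succession of such attempts without reference to a learner.

\begin{definition}[Chain]\label{def:chain}
Let $T=(T_{i,n})_{i,n\in\N}$ be a family of finite sets $T_{i,n}\subseteq[n,\infty)$. A \emph{link} is a triple $(i,n,t)$ with $i,n\in\N$ and $n\leq t\leq\infty$. We define \emph{chains} $c$, together with sets of data $S(c)$ and $P(c)$, by induction. The empty sequence is a chain, and both of its sets are empty. If $c$ is a chain and $(i,n,t)$ is a link with $S(c)\subseteq G_i\rs n$, then $c'=c\concat(i,n,t)$ is a chain with
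\begin{align*}
S(c')&=S(c)\;\cup\;\big((G_i\rs n)\setminus P(c)\big)\;\cup\;G_i\rs(T_{i,n}\cap t),\\
P(c')&=P(c)\;\cup\;G_i\rs t.
\end{align*}
\end{definition}

Note that $S(c')$ is finite and contained in both $P(c')$ and $G_i$. When the index is irrelevant, we write the concept $L_i$ in place of $i$ in a link.

\begin{definition}[Tell-tale system]\label{def:telltale}
Let $c$ be a chain with last link $(i,n,\infty)$. A \emph{rival} of $c$ is a concept $L\in\CalL$ with $L\neq L_i$, $L=^*L_i$ and
\[ S(c)\subseteq G(L)\subseteq P(c). \]
We call $T$ a \emph{tell-tale system} for $\CalL$ if no chain has a rival. It is \emph{decidable} if $x\in T_{i,n}$ is decidable from $i$, $n$ and $x$.
\end{definition}

For example, the cofinite sets have the tell-tale system $T_{i,n}=[n,\infty)\setminus L_i$. With this choice every negative datum of $P(c)$ lies in $S(c)$, so a rival would have the same negative data as $L_i$. The class $\Fin\cup\{\N\}$ from the introduction has no tell-tale system. Start with the link $(\N,0,\infty)$, let $D$ be its tell-tale, and append $(D,n,\infty)$ for a large $n$. Then $D\cup\{x\}$ is a rival for all large $x$.

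We can now state the main result.

\begin{theorem}\label{thm:main}
For an indexable family $\CalL$ the following are equivalent.
\begin{enumerate}
\item $\CalL\in\ItInfEx$.
\item Some iterative learner is successful on all almost canonical informants for members of $\CalL$.
\item $\CalL$ has a decidable tell-tale system.
\item $\CalL$ is learned by a total and canny iterative learner whose hypotheses are padded indices of the given enumeration of $\CalL$.
\end{enumerate}
The same equivalences hold for every countable class if the learners are unrestricted and the word ``decidable'' is omitted.
\end{theorem}

The implications $(4)\Rightarrow(1)\Rightarrow(2)$ are trivial. The other two are Lemmas~\ref{lem:necessity} and~\ref{lem:sufficiency}. Their proofs relativize to any oracle, which gives the last sentence of the theorem.

The first lemma uses two classical ideas. As in \cite{Ang80}, tell-tales are read off from the mind changes of a learner. As in the locking sequence arguments of \cite{BB75,OSW86}, data are inserted at places where the learner does not react to them.

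\begin{lemma}\label{lem:necessity}
In Theorem~\ref{thm:main}, (2) implies (3).
\end{lemma}
\begin{proof}
Let $M$ be as in (2). Every repetition-free finite sequence over some $G_i$ extends to an almost canonical informant, so $M$ is defined on it. Let $A(\tau)$ be the set of data that occur in $\tau$ or are ignored at some $\rho\inseg\tau$. Call $\tau$ \emph{$(i,n)$-complete} if it is repetition-free and
\[ \cnt(\tau)\subseteq G_i\rs n\subseteq A(\tau). \]
The finitely many $(i,n)$-complete sequences can be computed from $i$ and $n$. For such a $\tau$ consider
\begin{equation}\label{eq:run}
\tau\concat(n,f_{L_i}(n))\concat(n+1,f_{L_i}(n+1))\concat\cdots.
\end{equation}
Inserting each missing datum of $G_i\rs n$ at a place in $\tau$ where it is ignored turns \eqref{eq:run} into an almost canonical informant for $L_i$. Hence $M$ converges on \eqref{eq:run} to a hypothesis for $L_i$. Let $T_{i,n}$ consist of all $x\geq n$ such that, for some $(i,n)$-complete $\tau$, the datum with point $x$ causes a mind change in \eqref{eq:run}. These sets are finite and uniformly decidable.

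\smallskip
\noindent\emph{Claim.} For every chain $c$ there is a repetition-free $\tau$ with $\cnt(\tau)=S(c)$ and $P(c)\subseteq A(\tau)$. If the last link of $c$ is $(i,n,\infty)$, then moreover $M(\tau)$ is a hypothesis for $L_i$, and $M$ ignores almost all data of $G_i$ at $\tau$.
\smallskip

For the empty chain take the empty sequence. Let $\tau$ belong to $c$ and let $c'=c\concat(i,n,t)$. Append the data of $(G_i\rs n)\setminus P(c)$ to $\tau$. The result $\tau_1$ is $(i,n)$-complete, because $S(c)\subseteq P(c)\cap(G_i\rs n)$ and $P(c)\subseteq A(\tau)$. Next append the data of $G_i\rs(T_{i,n}\cap t)$ in increasing order. This gives a repetition-free $\tau_2$ with content $S(c')$.

Compare $\tau_2$ with the sequence \eqref{eq:run} for $\tau_1$, cut off before the point $t$. It arises from that sequence by deleting the data with points in $[n,t)\setminus T_{i,n}$, none of which causes a mind change. So each of these data is ignored at an initial segment of $\tau_2$, and $P(c')\subseteq A(\tau_2)$. If $t=\infty$, then $M(\tau_2)$ is the limit of $M$ on \eqref{eq:run}, and all data of $G_i\rs[n,\infty)$ beyond $T_{i,n}$ are ignored at $\tau_2$. This proves the claim.

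Now let $c$ end with $(i,n,\infty)$, and let $L_j=^*L_i$ satisfy $S(c)\subseteq G_j\subseteq P(c)$. Take $\tau$ from the claim. Choose $m$ above $\pts(\tau)$ such that $M$ ignores all of $G_j\rs[m,\infty)$ at $\tau$. Then $\tau$ is $(j,m)$-complete, and on the corresponding sequence \eqref{eq:run} the learner converges to $M(\tau)$. So $M(\tau)$ is a hypothesis for both $L_j$ and $L_i$. Hence $L_j=L_i$, and $c$ has no rival.
\end{proof}

\section{An Iterative Learner from Tell-Tales}\label{sec:learner}

Let $T$ be a decidable tell-tale system for the indexable family $\CalL$, and put
\[ U_n=\bigcup_{j\leq n}T_{j,n}\subseteq[n,\infty). \]
As in the canny normal form of \cite{CM08,KKS20}, our learner writes the sequence $\sigma$ of all data that caused a mind change into its hypothesis. Like the half-space learner of \cite{KKS20}, it alternates between collecting and discarding data.

The learner first finds a finite variant $L_i$ of the target by enumeration. It does not know how large the data are that it has forgotten, so it keeps a growing set of guesses $n$ for a bound on them. For each guess it waits for the data on $U_n$. We use $U_n$ in place of the individual tell-tales so that a guess can never serve a wrong concept without also serving the target.

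\begin{definition}[Phase, bound]\label{def:phase}
With each finite sequence $\sigma$ of data we associate a \emph{phase} $i(\sigma)\in\N$ and a finite set $B(\sigma)$ of \emph{bounds}. A point $x$ is \emph{protected} at $\sigma$ if $x<n$ or $x\in U_n$ for some $n\in B(\sigma)$. The empty sequence has phase $0$ and no bounds. When $\xi=(x,b)$ is appended to $\sigma$, the first applicable rule is used.
\begin{enumerate}[(R1)]
\item If $\xi\notin G_{i(\sigma)}$, the phase increases by one and all bounds are deleted.
\item If $x$ is protected at $\sigma$, the phase and the bounds stay the same.
\item Otherwise the phase stays the same and the bound $1+\max\pts(\sigma\concat\xi)$ is added.
\end{enumerate}
\end{definition}

A bound added by (R3) exceeds all current bounds, since $x$ is not protected. For $n\in B(\sigma)$ let $\sigma_n\inseg\sigma$ be the initial segment whose last entry caused $n$ to be added in the current phase. Then $\pts(\sigma_n)\subseteq n$.

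\begin{definition}[Active pair]\label{def:active}
We define a set $\Ig(\sigma)$ of data by recursion on the length of $\sigma$. For $n\in B(\sigma)$ let $F_n=\bigcup_{\rho\inseg\sigma_n^-}\Ig(\rho)$, and let $j\leq n$.
\begin{enumerate}
\item The pair $(n,j)$ is \emph{ready} at $\sigma$ if $\cnt(\sigma)\subseteq G_j$ and $G_j\rs n\subseteq\cnt(\sigma)\cup F_n$.
\item Its \emph{reach} at $\sigma$ is the least $x\geq n$ that lies in $L_j\triangle L_{i(\sigma)}$ or in $U_n\setminus\pts(\sigma)$. It is $\infty$ if there is no such $x$.
\item The \emph{active} pair at $\sigma$ is the lexicographically least ready pair whose reach exceeds $\max\pts(\sigma)$, if there is one.
\end{enumerate}
The set $\Ig(\sigma)$ consists of the data of $G_{i(\sigma)}$ whose point is unprotected and smaller than the reach of the active pair. It is empty if no pair is active.
\end{definition}

Readiness is decidable, and so is the question whether a reach exceeds a given number. Hence the active pair is computable, and $\Ig(\sigma)$ is decidable uniformly in $\sigma$.

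The learner $M$ starts with the empty sequence. Suppose that it holds $\sigma$ and receives $\xi$. If $\xi\in\cnt(\sigma)\cup\Ig(\sigma)$, it keeps $\sigma$, and in case $\xi\notin\cnt(\sigma)$ we say that $\xi$ and its point are \emph{dropped}. Otherwise it \emph{stores} $\xi$, that is, it passes to $\sigma\concat\xi$. Its hypothesis is a code of $(j,\sigma)$ and denotes $L_j$. Here $(n,j)$ is the active pair, and $j=0$ if there is none. This learner is total, computable, iterative and canny.

We first show that everything $M$ may have dropped is accounted for by a single chain. This chain does not simply grow with time. When an old bound becomes useful again, the links made in the meantime may be discarded.

\begin{lemma}\label{lem:invariant}
For every $\sigma$ there is a chain $c$ with
\[ S(c)\subseteq\cnt(\sigma)\qquad\text{and}\qquad\bigcup_{\rho\inseg\sigma}\Ig(\rho)\subseteq P(c). \]
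If a pair $(n,j)$ is active at $\sigma$ with reach $\infty$, then $c$ can be chosen with last link $(j,n,\infty)$.
\end{lemma}
\begin{proof}
We use induction on the length of $\sigma$. If no pair is active at $\sigma$, take the chain for $\sigma^-$, or the empty chain if $\sigma$ is empty.

Otherwise consider the initial segments of $\sigma$ that have phase $i=i(\sigma)$ and an active pair. Among them choose $\rho$ such that the reach $t$ of its active pair $(n,j)$ at $\rho$ is largest, taking $\rho=\sigma$ if possible. Then $\sigma_n\inseg\rho\inseg\sigma$. Let $c_0$ be the chain for $\sigma_n^-$. As $(n,j)$ is ready at $\rho$, we have $S(c_0)\subseteq\cnt(\sigma_n)\subseteq G_j\rs n$. So $c=c_0\concat(j,n,t)$ is a chain.

From $F_n\subseteq P(c_0)$ and readiness we get $(G_j\rs n)\setminus P(c_0)\subseteq\cnt(\rho)$. The definition of the reach gives $T_{j,n}\cap t\subseteq U_n\cap t\subseteq\pts(\rho)$, and $\cnt(\rho)\subseteq G_j$. Therefore $S(c)\subseteq\cnt(\rho)\subseteq\cnt(\sigma)$.

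Now let $\rho'\inseg\sigma$. If $\rho'\inseg\sigma_n^-$, then $\Ig(\rho')\subseteq P(c_0)$. Otherwise $\rho'$ has phase $i$ and $n\in B(\rho')$. The points below $n$ are then protected at $\rho'$, so the choice of $t$ gives
\[ \Ig(\rho')\subseteq G_i\rs[n,t)=G_j\rs[n,t)\subseteq P(c). \qedhere\]
\end{proof}

\begin{lemma}\label{lem:convergence}
On every informant for a concept $L_k\in\CalL$, the learner $M$ stores only finitely many data.
\end{lemma}
\begin{proof}
Rule (R1) cannot apply in phase $k$, so there is a last phase $i$. A datum that first appears during this phase lies in $G_i$, as it would otherwise trigger (R1). Hence $L_k=^*L_i$. Fix $n_0\geq k$ with $L_k\triangle L_i\subseteq n_0$. In the following, all bounds and pairs are those of the last phase.

Assume that infinitely many data are stored. Then each $\sigma$ is held for finitely many steps, and $\max\pts(\sigma)$ tends to infinity. Finitely many bounds protect only finitely many points. So (R3) applies infinitely often, and there are arbitrarily large bounds.

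For a fixed pair $(n,j)$, each of the two conditions for readiness changes its truth value at most once. The reach is eventually constant because $U_n$ is finite. Call the pair \emph{good} if it is eventually ready with reach $\infty$. A pair that is not good is eventually not ready or has reach at most $\max\pts(\sigma)$. Every pair has finitely many predecessors. So if good pairs existed, the least of them would be active from some time on. From then on every unprotected datum of $G_i$ would lie in $\Ig(\sigma)$, and (R3) would never apply again. Thus no pair is good, and each pair is active for only finitely many steps.

Let $n\geq n_0$ be a bound. A datum of $G_k\rs n$ that has appeared by the time $n$ is added lies in $\cnt(\sigma_n)\cup F_n$. Any other datum of $G_k\rs n$ is protected when it appears, and is stored. So $(n,k)$ is eventually ready. It is not good, and $L_k$ agrees with $L_i$ from $n$ on. Hence some point $z_n\in U_n$ is never stored. Once $n$ is added, $z_n$ is protected. Consequently \emph{$z_n$ was dropped before $n$ was added}.

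The reach of every pair $(n,j)$ is at most $z_n$ at all times. So while a pair with $n\geq n_0$ is active, $M$ drops only points that are smaller than a point dropped earlier. The earlier phases last finitely many steps, and the finitely many pairs with $n<n_0$ are active for finitely many steps. It follows that the set of dropped points is bounded. But it contains $z_n\geq n$ for arbitrarily large $n$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sufficiency}
The learner $M$ learns $\CalL$. Hence, in Theorem~\ref{thm:main}, (3) implies (4).
\end{lemma}
\begin{proof}
Consider an informant for $L\in\CalL$, and let $\sigma$ be the final stored sequence given by Lemma~\ref{lem:convergence}. Almost all data of $G(L)$ lie in $\Ig(\sigma)$. So some pair $(n,j)$ is active at $\sigma$ with reach $\infty$, and $L=^*L_j$. Let $c$ be the chain from Lemma~\ref{lem:invariant} with last link $(j,n,\infty)$. Then $S(c)\subseteq\cnt(\sigma)\subseteq G(L)$. Every datum of $G(L)$ has been stored or dropped. The stored ones lie in $G_j\subseteq P(c)$ by readiness, and the dropped ones lie in $P(c)$ by the lemma. Since $L$ is not a rival of $c$, we obtain $L=L_j$.
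\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The definition of $\ItInfEx$ quantifies over all informants, whereas condition (3) quantifies only over numbers. So membership of an indexable family in $\ItInfEx$ is an arithmetical property of its index. We also record the simplest case of the theorem, in which all tell-tales are empty.

\begin{corollary}\label{cor:novariants}
An indexable family in which no two distinct concepts are finite variants lies in $\ItInfEx$.
\end{corollary}

This case is also easy to see directly. It suffices to move to the next index after every error, a variant of Gold's enumeration method that is used in \cite{KMSV26} as well.

\section{Learning Networks of Half-Spaces}\label{sec:networks}

In this section the domain is $\Z^d$ with $d\geq2$. A \emph{half-space} is a set $\{x\in\Z^d\mid a\cdot x\leq c\}$ with $a\in\Z^d\setminus\{0\}$ and $c\in\Z$. We may take the normal $a$ to be \emph{primitive}, meaning that its entries have greatest common divisor $1$.

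\begin{definition}
For $k\geq1$ we consider the following indexable families.
\begin{enumerate}
\item $\mathbf{Int}_k$ consists of the intersections of $k$ half-spaces, not necessarily distinct.
\item $\mathbf{Thr}_k$ consists of the Boolean combinations of $k$ half-spaces. These are the sets accepted by layered threshold networks with $k$ units in the first layer.
\item $\mathbf{ReLU}_k$ consists of the sets $\{x\mid N(x)\leq0\}$, where $N$ is a layered network with rational weights and biases, activation $\max(0,\cdot)$, an affine output unit, and $k$ units in its first hidden layer.
\item $\mathbf{Poly}_k$ consists of the sets $\{x\mid q(x)\leq0\}$ for integer polynomials $q$ of degree at most $k$.
\end{enumerate}
In a layered network only the first layer reads the input. The further layers are arbitrary.
\end{definition}

\begin{theorem}\label{thm:networks}
Let $d\geq2$ and $k\geq1$.
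\begin{enumerate}
\item Each of $\mathbf{Int}_k$ and $\mathbf{Thr}_k$ lies in $\ItInfEx$ if and only if $k\leq d$.
\item $\mathbf{ReLU}_k\in\ItInfEx$ if and only if $k\leq d-1$.
\item $\mathbf{Poly}_k\in\ItInfEx$ if and only if $k=1$.
\end{enumerate}
The negative statements hold even for unrestricted learners, and in (2) even for networks with one hidden layer.
\end{theorem}

We prepare the proof with two lemmas. Call $L$ \emph{periodic} if $L+u=L$ for some $u\in\Z^d\setminus\{0\}$.

\begin{lemma}\label{lem:rigid}
Let $L=^*L'$. If both sets are periodic, or both lie in $\mathbf{Thr}_d$, then $L=L'$.
\end{lemma}
\begin{proof}
For $u\neq0$ the operator $(\Delta_ue)(x)=e(x+u)-e(x)$ is injective on the finitely supported functions. If $L$ and $L'$ have periods $u$ and $v$, then $\Delta_u\Delta_v(f_L-f_{L'})=0$, so $L=L'$.

It remains to treat $L,L'\in\mathbf{Thr}_d$ where, say, $L$ is not periodic. Write $L$ as a Boolean function of half-spaces $H_1,\dots,H_d$. Their normals are linearly independent and the function depends on every argument. Otherwise a nonzero integer vector orthogonal to all relevant normals would be a period.

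Let $H_1=\{x\mid a\cdot x\leq c\}$ with $a$ primitive, and choose $w\in\Z^d$ with $a\cdot w=1$. Fix truth values for $H_2,\dots,H_d$ under which the function depends on $H_1$. Let $Y$ be the set of grid points $x$ with $a\cdot x=c$ such that both $x$ and $x+w$ have these truth values. The normals of $H_2,\dots,H_d$ give coordinates on the hyperplane $a\cdot x=c$, and $Y$ contains all grid points of a translated orthant of it. Hence $Y$ is not covered by finitely many points and proper affine subspaces of the hyperplane.

For $x\in Y$, the set $L$ contains exactly one of $x$ and $x+w$. So for almost all $x\in Y$, one of the half-spaces defining $L'$ separates $x$ from $x+w$. A half-space $\{x\mid b\cdot x\leq c'\}$ can do this only if $|b\cdot x-c'|\leq|b\cdot w|$. Unless $b$ is parallel to $a$, this confines $x$ to finitely many proper affine subspaces. Therefore some half-space defining $L'$ has normal parallel to $a$ and separates such a pair. It is then $H_1$ or its complement.

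The same holds for $H_2,\dots,H_d$, which accounts for all $d$ half-spaces defining $L'$. So $L'$ is a Boolean function of $H_1,\dots,H_d$ too. Each of the $2^d$ cells is infinite, and thus $L=L'$.
\end{proof}

The negative results come from chains with three links. After trying two slightly different half-spaces, a learner may have forgotten either label of a distant point in the wedge between them. Let
\[ H=\{x\mid x_d\leq0\},\qquad Q_r=\{-r,\dots,r\}^d,\qquad C_r=\{x\mid x_1>r(1+|x_d|)\}. \]

\begin{lemma}\label{lem:wedge}
Let $\CalL$ contain all half-spaces and be invariant under the affine bijections of $\Z^d$. Suppose that for every $r\geq1$ there are $L,L'\in\CalL$ such that $L\cap Q_r=H\cap Q_r$ and $L\triangle L'$ is a finite nonempty subset of $C_r$. Then $\CalL$ has no tell-tale system.
\end{lemma}
\begin{proof}
Let $T$ be any family as in Definition~\ref{def:chain}. For rational $a>0$ put $H_a=\{x\mid x_d\leq\frac12+x_1/a\}$. Let $c_1$ consist of the link $(H,0,\infty)$. For a large odd integer $a$ we have $S(c_1)\subseteq G(H_a)$, so $c_2=c_1\concat(H_a,m,\infty)$ is a chain for a large $m$. As $a$ is odd, no grid point lies on the boundary of $H_a$. Hence $S(c_2)\subseteq G(H_b)$ for some rational $b>a$ close to $a$.

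Write $b=p/q$ with coprime $p,q>0$, so that $H_b=\{x\mid px_d-qx_1\leq\lfloor p/2\rfloor\}$. Choose integers $u,v$ with $pv-qu=1$. Let $\alpha$ act on the coordinates $(x_1,x_d)$ by
\[ (x_1,x_d)\mapsto x_1(p,q)+(x_d+\lfloor p/2\rfloor)(u,v) \]
and fix the other coordinates. This is an affine bijection of $\Z^d$ with $\alpha(H)=H_b$. For $y=\alpha(x)$ we have $y_1=px_1+O(1+|x_d|)$ and $y_d=qx_1+O(1+|x_d|)$. Since $p>aq$, for large $r$ all $y\in\alpha(C_r)$ satisfy $1\leq y_d\leq y_1/a$. So we can fix $r$ with
\[ \alpha(C_r)\subseteq H_a\setminus H\qquad\text{and}\qquad\pts(S(c_2))\subseteq\alpha(Q_r). \]

Take $L,L'$ for this $r$, and put $K=\alpha(L)$, $K'=\alpha(L')$ and $D=K\triangle K'$. The concept $K$ agrees with $H_b$ on $\alpha(Q_r)$. So $c_3=c_2\concat(K,n,\infty)$ is a chain for every $n$ above $\pts(S(c_2))\cup D$. The set $D$ misses $\pts(S(c_2))$ because $C_r\cap Q_r=\varnothing$. Both labels of each point of $D$ occur in $P(c_2)=G(H)\cup G(H_a)$. It follows that $D$ misses $\pts(S(c_3))$ and that $G(K')\subseteq P(c_3)$. Thus $K'$ is a rival of $c_3$.
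\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
For $k\leq d$ the classes $\mathbf{Int}_k$ and $\mathbf{Thr}_k$ are contained in $\mathbf{Thr}_d$, and so is $\mathbf{Poly}_1$. For $k<d$ every member of $\mathbf{ReLU}_k$ is periodic, as some nonzero integer vector is orthogonal to all weight vectors of the first layer. So the positive statements follow from Lemma~\ref{lem:rigid} and Corollary~\ref{cor:novariants}.

All classes in question contain the half-spaces, are invariant under affine bijections of $\Z^d$, and grow with $k$. By Theorem~\ref{thm:main} it suffices to provide the pairs required in Lemma~\ref{lem:wedge}.

Put $z_l=x_l-r-1$ for $l<d$ and $z_d=x_d$. Let $L$ be the orthant on which all $z_l\leq0$, and let $L'$ be $L$ without its apex $(r+1,\dots,r+1,0)\in C_r$. Then $L\cap Q_r=H\cap Q_r$. Since $L'=L\cap\{x\mid\sum_lz_l\leq-1\}$, both sets lie in $\mathbf{Int}_{d+1}\subseteq\mathbf{Thr}_{d+1}$. Further, consider
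\[ N(x)=\sum_{l=1}^d\max\big(0,(d+1)z_l+1\big). \]
A summand is $0$ if $z_l<0$, is $1$ if $z_l=0$, and exceeds $d$ if $z_l>0$. So $L=\{x\mid N(x)\leq d\}$ and $L'=\{x\mid N(x)\leq d-1\}$ are given by ReLU networks with one hidden layer of $d$ units.

For $\mathbf{Poly}_2$ let $p=(dr,0,\dots,0)\in C_r$ and $o=(0,\dots,0,-d^2r^2)$. The quantity
\[ |x-o|^2-|p-o|^2=|x|^2+d^2r^2(2x_d-1) \]
is negative on $Q_r\cap H$ and positive on $Q_r\setminus H$. This remains true when $o$ is moved slightly. Move it to a rational point such that $p$ is the only grid point on the sphere around $o$ through $p$. This only requires avoiding finitely many hyperplanes. The grid points of the closed and of the open ball form the required pair.
\end{proof}

\section{Deciding Learnability for Presburger Families}\label{sec:presburger}

The tell-tale condition becomes simpler when the tell-tales are intervals. A \emph{window function} is a function $g\colon\N^2\to\N$ with $g(i,n)>n$. A \emph{$g$-chain} is a chain for the \emph{windows} $T_{i,n}=[n,g(i,n))$. A chain is \emph{full} if all its links have third component $\infty$. For a chain with $m$ links, let $S_r$ and $P_r$ be the sets after $r$ links. We call the $r$-th link \emph{idle} if $r<m$ and $P_r\setminus P_{r-1}\subseteq S_r$.

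\begin{lemma}\label{lem:full}
If some $g$-chain has a rival, then so does some full $g$-chain without idle links.
\end{lemma}
\begin{proof}
Take a shortest $g$-chain with a rival, say with $m$ links. Suppose that its $r$-th link is idle, and delete it. For $s\geq r$, let $S'_s$ and $P'_s$ be the sets obtained from the first $s$ links without the deleted one. By induction on $s$, these links form a chain with $S'_s\subseteq S_s$ and $P_s\subseteq P'_s\cup S_r$. Indeed, the first inclusion allows us to append the next link $(i,n,t)$, and the second gives
\[ (G_i\rs n)\setminus P'_s\subseteq\big((G_i\rs n)\setminus P_s\big)\cup S_r\subseteq S_{s+1}. \]
All data of $S_r$ agree with the concept of the last link, so they lie in $P'_m$. Hence $S'_m\subseteq S_m$ and $P_m\subseteq P'_m$. The shorter chain has the same rival, which is impossible.

A link $(i,n,t)$ with $t\leq g(i,n)$ is not the last one and would be idle. So all links have $t>g(i,n)$. Replacing every $t$ by $\infty$ can then only enlarge the sets $P_s$ and shrink the sets $S_s$. We obtain a full chain with a rival. It is again shortest, so it has no idle links.
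\end{proof}

\begin{corollary}\label{cor:windows}
A countable class has an unrestricted iterative learner if and only if there is a window function $g$ such that no full $g$-chain has a rival. If the class is indexable and $g$ is computable, then the class lies in $\ItInfEx$.
\end{corollary}
\begin{proof}
Enlarging the sets $T_{i,n}$ preserves the property of being a tell-tale system. A chain for the larger sets is also a chain for the smaller ones, for which it has the same set $P$ and a subset of $S$. So every tell-tale system can be enlarged to windows. Now apply Lemma~\ref{lem:full} and Theorem~\ref{thm:main}.
\end{proof}

A \emph{Presburger family} is a class $\{\{x\in\Z^d\mid\varphi(x,y)\}\mid y\in\Z^{d'}\}$, where $d,d'\geq1$ and $\varphi$ is a first-order formula over $(\Z,0,1,+,<)$. Examples are the polyhedra with prescribed facet normals and the decision trees of a fixed size with axis-parallel tests. We use that Presburger arithmetic is decidable and has effective quantifier elimination once congruences are added \cite{Pre29}.

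\begin{theorem}\label{thm:presburger}
It is decidable from $\varphi$ whether the Presburger family defined by $\varphi$ lies in $\ItInfEx$. If it does, an iterative learner can be computed from $\varphi$. If it does not, the family has no unrestricted iterative learner either.
\end{theorem}
\begin{proof}
Order $\Z^d$ by the maximum norm and then lexicographically. This order is definable and has type $\omega$, and we use it to identify $\Z^d$ with $\N$. A computable enumeration of the parameters $y$ gives the enumeration $(L_i)$.

By quantifier elimination we find $q\geq1$ and integer linear forms $\lambda_1,\dots,\lambda_k$ with the following property. Each $L_i$ is a Boolean combination of residue classes modulo $q\Z^d$ and of $k$ conditions $\lambda_l(x)\leq\theta_l$, whose \emph{thresholds} $\theta_l\in\Z$ are computable from $i$. Let $\CalB_R$ be the finite collection of all such Boolean combinations with all $|\theta_l|\leq R$. By decidability we can compute $\beta(R)>R$ such that any two sets in $\CalB_R$ agree on $[\beta(R),\infty)$ if they are finite variants, and differ somewhere in $[R,\beta(R))$ if they are not. Compute $\gamma(R)\geq\beta(R)$ such that $|\lambda_l(x)|\leq\gamma(R)$ for all $l$ and all points $x<\beta(R)$. Let $R(i,n)$ be the maximum of $n$ and the absolute values of the thresholds of $L_0,\dots,L_{\max(i,n)}$. Using the iterates of $\gamma$, put
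\[ g_0(i,n)=\max\big(i+1,\gamma^{k+1}(R(i,n))\big). \]

\noindent\emph{Claim.} If $g\geq g_0$, then a full $g$-chain without idle links has at most $k+2$ links.
\smallskip

Let the links be $(i_s,n_s,\infty)$ for $1\leq s\leq m$, and put $R_s=R(i_s,n_s)$. For $r<s$ the window of link $r$ lies below $n_s$, so
\begin{equation}\label{eq:growth}
\max(i_r,n_r)<g(i_r,n_r)\leq n_s.
\end{equation}
In particular $L_{i_r},L_{i_s}\in\CalB_{R_s}$. If these two sets are finite variants, they agree from $g(i_s,n_s)$ on, and then $P_s\setminus P_{s-1}\subseteq S_s$. As no link is idle, no two of $L_{i_1},\dots,L_{i_{m-1}}$ are finite variants.

Let $K=L_{i_m}$ have thresholds $\theta_1,\dots,\theta_k$. Obtain $K^R\in\CalB_R$ by replacing the conditions with $\theta_l>R$ by ``true'' and those with $\theta_l<-R$ by ``false''. There are at most $k+1$ different sets $K^R$. Let $s<m$. For one of the $k+1$ numbers $R=\gamma^p(R_s)$ with $0\leq p\leq k$, the interval $(R,\gamma(R)]$ contains no $|\theta_l|$. Then $K^R$ agrees with $K$ below $\beta(R)$. Moreover, $K$ agrees with $L_{i_s}$ on the window of link $s$, which contains $[R,\beta(R))$. The choice of $\beta$ yields $L_{i_s}=^*K^R$. Hence $m-1\leq k+1$, as claimed.

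\smallskip
Now consider a game with $k+2$ rounds, starting from $S_0=P_0=\varnothing$. In round $s$, Player~I names $(i_s,n_s)$ with $S_{s-1}\subseteq G_{i_s}\rs n_s$, and Player~II answers with $e_s>n_s$. The sets $S_s$ and $P_s$ are formed as for the link $(i_s,n_s,\infty)$ with tell-tale $[n_s,e_s)$. Player~II wins if there is no rival after any round.

Represent the indices by parameter vectors, and $n_s$ and $e_s$ by points of $\Z^d$. Then membership in $S_s$ and $P_s$, the legality of moves and the existence of a rival are Presburger-definable. The number of rounds is fixed, so it is decidable whether Player~II wins from a given position. If she wins from the initial position, then choosing the least winning answer is a computable winning strategy.

If the family has an unrestricted iterative learner, then Player~II wins by answering $g(i_s,n_s)$, with $g$ from Corollary~\ref{cor:windows}. Conversely, suppose that she wins, and fix the computable strategy. Let $g(i,n)$ be the maximum of $g_0(i,n)$ and of her answers to $(i,n)$ in the finitely many plays that follow the strategy and in which all numbers named earlier by Player~I are below $n$. This function is computable.

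Consider a full $g$-chain with at most $k+2$ links. By \eqref{eq:growth} and induction, its links are legal moves against the strategy, and the answers satisfy $e_s\leq g(i_s,n_s)$. So the play has the same sets $P_s$ as the chain, and its sets $S_s$ are contained in those of the chain. As the play has no rival, neither does the chain. By the claim and Lemma~\ref{lem:full}, the windows of $g$ form a decidable tell-tale system. Section~\ref{sec:learner} turns it effectively into a learner.
\end{proof}

\section{Learning Half-Spaces with a Kernel}\label{sec:kernels}

For an infinite set $X\subseteq\Z^4$ let $\CalC_X$ be the class of all intersections of half-spaces with $X$. We identify $X$ with $\N$ by listing it in the order used in the previous section. If $X$ is decidable, this list is a computable feature map $\N\to\Z^4$, and $\CalC_X$ is the indexable family of linear classifiers on these features. With full memory it is always learnable by a computable learner.

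A \emph{tree} is a set of finite sequences of natural numbers that is closed under initial segments.

\begin{theorem}\label{thm:kernel}
From a decision procedure for a tree $\CalT$ one can compute a decision procedure for an infinite set $X\subseteq\Z^4$ with the following properties.
\begin{enumerate}
\item If $\CalT$ has an infinite path, then $\CalC_X$ has an unrestricted iterative learner.
\item If $M$ is an unrestricted iterative learner for $\CalC_X$, then $\CalT$ has an infinite path that is arithmetical in the graph of $h_M$.
\end{enumerate}
\end{theorem}

The idea is to arrange half-spaces in a tree, so that the children of a node converge to it. A tell-tale can then exclude only finitely many children. At each leaf we place two concepts that a learner can confuse after it has tried all ancestors of the leaf.

Call a finite sequence $u$ of numbers \emph{alive} if $|u|\leq1$ or some $v\in\CalT$ of the same length satisfies $v\leq u$ in every entry. This is decidable, and initial segments of alive sequences are alive. A \emph{node} is a sequence whose proper initial segments are all alive. A \emph{leaf} is a node that is not alive, so leaves have length at least $2$. List the nodes computably and without repetition as $u_0=\varnothing,u_1,\dots$, with parents before their children.

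Below we choose integers $N_0=0$ and $N_s\geq N_{s-1}+s+2$. They determine vectors
\[ a_\varnothing=(0,0,0,1),\qquad a_{u_s}=a_{u_s^-}+2^{-N_s}w_{|u_s|-1},\qquad\text{where }w_h=(1-2h^2,\,4h,\,-2,\,0). \]
Along a branch the coefficients $2^{-N_s}$ decrease by a factor of at least $8$ in each step. The vectors $a_u$ have fourth coordinate $1$ and pairwise different third coordinates. So the hyperplanes $E_u=\{x\in\mathbb{R}^4\mid a_u\cdot x=0\}$ are pairwise different.

\begin{lemma}\label{lem:cones}
For every node $u$ and every $k<|u|$, the relatively open cone
\[ O_{u,k}=\{x\in E_u\mid a_{u[k]}\cdot x<0,\text{ and }a_{u[l]}\cdot x>0\text{ for all }l<|u|\text{ with }l\neq k\} \]
is nonempty.
\end{lemma}
\begin{proof}
Choose $z$ with $x=(1,k,k^2,z)\in E_u$, and let $\varepsilon_h$ be the coefficient of $w_h$ in the definition of $a_{u[h+1]}$. Since $w_h\cdot x=1-2(h-k)^2$, we have
\[ -a_{u[l]}\cdot x=\sum_{l\leq h<|u|}\varepsilon_h\big(1-2(h-k)^2\big). \]
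For $l>k$ all terms are negative. For $l<k$ the sum is at most $\varepsilon_k-\varepsilon_l<0$. For $l=k$ it is at least $\varepsilon_k(1-2\sum_{r\geq1}r^28^{-r})=\varepsilon_k(1-144/343)>0$.
\end{proof}

A \emph{region} is either a hyperplane $a\cdot x=c$ with primitive $a\in\Z^4$ and $c\in\Z$, or a nonempty open cone given by finitely many strict homogeneous linear inequalities with integer coefficients. List the regions computably, each infinitely often. We build $X$ in stages. In stage $s$, with $u=u_s$, we do the following.
\begin{enumerate}[(i)]
\item If $s>0$, choose $N_s\geq N_{s-1}+s+2$ so large that $E_u$ contains none of the points chosen so far.
\item If $u$ is a leaf, add for each $k<|u|$ a grid point $p_{u,k}\in O_{u,k}$ outside $E_{u_0},\dots,E_{u_{s-1}}$.
\item Unless the $s$-th region is one of $E_{u_0},\dots,E_{u_s}$, add a grid point of that region outside these hyperplanes.
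\end{enumerate}
Step (i) is possible because the parent $u^-$ is not a leaf, so that no chosen point lies on $E_{u^-}$. In (ii) and (iii) there are suitable points of arbitrarily large norm, since finitely many hyperplanes do not cover the grid points in question. We choose each new point with norm larger than $s$ and larger than the norms of all earlier points. Then $X$ is decidable.

The set $D_u=X\cap E_u$ equals $\{p_{u,k}\mid k<|u|\}$ for a leaf $u$ and is empty for every other node. Every region other than the hyperplanes $E_u$ contains infinitely many points of $X$. The class $\CalC_X$ is closed under complements in $X$ and contains
\[ K_u=\{x\in X\mid a_u\cdot x<0\}\qquad\text{and}\qquad K_u^+=K_u\cup D_u. \]

We will use the following observation twice. Let $a,b\in\mathbb{R}^4\setminus\{0\}$ not be positive multiples of each other, and let $c\in\mathbb{R}$. Then
\begin{equation}\label{eq:dense}
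a\cdot x>c\quad\text{and}\quad b\cdot x<-c\qquad\text{for infinitely many }x\in X.
\end{equation}
Indeed, for some $\delta>0$ one of the listed cones satisfies $a\cdot x\geq\delta|x|$ and $b\cdot x\leq-\delta|x|$ throughout.

\begin{lemma}\label{lem:twins}
If two half-spaces induce finite variants on $X$, then they have the same primitive normal. If the induced concepts are different, then they are $K_u$ and $K_u^+$ for a leaf $u$, or the complements of these.
\end{lemma}
\begin{proof}
The first statement follows from \eqref{eq:dense}. Let $a$ be the common normal and let $c<c'$ be the thresholds. Each hyperplane $a\cdot x=e$ with $c<e\leq c'$ meets $X$ in a finite set, so it is some $E_u$ and passes through the origin. Hence $c=-1$, $c'=0$, and $a$ is parallel to $a_u$. The concepts differ exactly on $D_u$, so $u$ is a leaf.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $f\colon\N\to\N$, $K\in\CalC_X$ and $n\in\N$. Then all sufficiently large $g$ have the following property. If $u$ is a leaf and $K_u$ agrees with $K$ on $[n,g)$, then either $D_u\subseteq[0,g)$, or $K=K_{u[l]}$ for some $l<|u|$ with $u(l)\geq f(l)$.
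\end{lemma}
\begin{proof}
Suppose that for infinitely many $g$ there is a leaf $u^g$ violating the property. Each leaf occurs only finitely often, because $D_u$ is finite. Starting at the root, move to a child that is extended by infinitely many $u^g$ as long as there is one. After passing to a subsequence, we are in one of two cases.

In the first case there is an infinite branch each of whose nodes is extended by almost all $u^g$. Since $\sum_h8^{-h}|w_h|$ converges, the vectors $a_{u^g}$ converge to a vector $b$. Its fourth coordinate is $1$. Its third coordinate is $-2\sum2^{-N_s}$, summed over the nonempty nodes $u_s$ of the branch. This number is irrational, as the gaps between the exponents tend to infinity.

In the second case all $u^g$ properly extend one node $v$, and $u^g(|v|)\to\infty$. Then the coefficient of $w_{|v|}$ tends to $0$ and the later ones decrease geometrically from it. So the vectors $a_{u^g}$ converge to $b=a_v$.

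In both cases the normal of $K$ is a positive multiple of $b$. Otherwise \eqref{eq:dense} gives a point $x\geq n$ of $X$ with $x\notin K$ and $b\cdot x<0$, and $x$ lies in $K_{u^g}$ for all large $g$. As the normal of $K$ is integral, the first case is impossible. In the second case $E_v$ misses $X$, so the $K_{u^g}$ converge pointwise to $K_v$. Hence $K=^*K_v$. The vector $a_v$ is not parallel to $a_u$ for any leaf $u$, so $K=K_v$ by Lemma~\ref{lem:twins}. For large $g$ we also have $u^g(|v|)\geq f(|v|)$, contrary to the choice of $u^g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
(1) Let $f$ be an infinite path of $\CalT$. Choose a number $g(K,n)=g(X\setminus K,n)>n$ that is large enough in the sense of Lemma~\ref{lem:compact} for both $K$ and its complement. By Corollary~\ref{cor:windows} it suffices to show that no full $g$-chain has a rival.

Suppose that $c$ has one. By Lemma~\ref{lem:twins}, after complementing all concepts if necessary, the concept of the last link and the rival are $K_u$ and $K_u^+$ in some order, where $u$ is a leaf. As $u$ is not alive, there is $k<|u|$ with $u(k)<f(k)$. The datum $\xi=(p_{u,k},1)$ lies in $G(K_u^+)\subseteq P(c)$. It does not lie in $S(c)$, since $S(c)\subseteq G(K_u)$.

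Let $(K,n,\infty)$ be the first link with $\xi\in G(K)$. Since $\xi\notin S(c)$, the point $p_{u,k}$ is not below $g(K,n)$. The data of $K$ on $[n,g(K,n))$ belong to $S(c)$, so $K_u$ agrees with $K$ there. Lemma~\ref{lem:compact} now gives $K=K_{u[l]}$ with $l<|u|$ and $u(l)\geq f(l)$. Then $l\neq k$, and $p_{u,k}\in O_{u,k}$ implies $p_{u,k}\notin K$. This contradicts $\xi\in G(K)$.

\smallskip
(2) By the relativized Lemma~\ref{lem:necessity} there is a tell-tale system that is decidable in the graph of $h_M$. We construct alive nodes $v_0\inseg v_1\inseg\cdots$ with $|v_k|=k$, and full chains $c_k$ whose concepts are $K_{v_0},\dots,K_{v_k}$. Start with $v_0=\varnothing$ and the link $(K_\varnothing,0,\infty)$.

Let $v_k$ and $c_k$ be given. The vectors $a_{v_k\concat e}$ converge to $a_{v_k}$ as $e\to\infty$, and $E_{v_k}$ misses $X$. So there is a least $e$ such that, for $u=v_k\concat e$, the finite set $S(c_k)$ is contained in both $G(K_u)$ and $G(K_u^+)$. Put $v_{k+1}=u$ and $c_{k+1}=c_k\concat(K_u,n,\infty)$, where $n$ is least above $\pts(S(c_k))\cup D_u$.

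Suppose that $u$ is a leaf. Then $k\geq1$, and each point of $D_u$ lies in exactly one of $K_{v_0},\dots,K_{v_k}$. So both of its labels occur in $P(c_k)$. Moreover, $D_u$ misses $\pts(S(c_k))$ by the choice of $e$, and hence it misses $\pts(S(c_{k+1}))$. Then $K_u^+$ is a rival of $c_{k+1}$, which is impossible. So $v_{k+1}$ is alive.

The function $h=\bigcup_kv_k$ is arithmetical in the graph of $h_M$. The members of $\CalT$ that are bounded entrywise by $h$ form an infinite and finitely branching tree. Its leftmost infinite path is arithmetical in $h$.
\end{proof}

\begin{corollary}\label{cor:analytic}
The set of decision procedures for infinite $X\subseteq\Z^4$ such that $\CalC_X$ has an unrestricted iterative learner is $\Sigma^1_1$-complete. There is a decidable $X$ such that $\CalC_X$ has an unrestricted iterative learner, but no hyperarithmetical one.
\end{corollary}
\begin{proof}
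The condition in Corollary~\ref{cor:windows} is $\Sigma^1_1$. By results of Kleene, see \cite[Chapter~16]{Rog67}, having an infinite path is $\Sigma^1_1$-complete for decidable trees, and some decidable tree has an infinite path but no hyperarithmetical one. Both statements now follow from Theorem~\ref{thm:kernel}.
\end{proof}

In particular, no arithmetical condition characterizes the indexable families with an unrestricted iterative learner. The quantifier over window functions in Corollary~\ref{cor:windows} is therefore unavoidable, even for linear classifiers on four computable features.

\end{document}
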